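# A SHARP TOLERANCE FOR INEXACT NEWTON DIRECTIONS IN THE INFEASIBLE PRIMAL-DUAL INTERIOR POINT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rees proposed stopping the inner solver of an infeasible interior point method once the error, in a natural norm, is below $\epsilon\mu_k^{1/2}$, where $\mu_k$ is the duality measure. His convergence theorem also requires every solve to reduce the residual. We remove that requirement and determine how large $\epsilon$ can be. Consider a solvable linear or convex quadratic program in $n$ variables and a fixed centering parameter $\sigma\in(0,1)$. For any $\epsilon<\sigma$, a long-step method with a suitable neighbourhood and a two-sided step rule reduces $\mu_k$ by a factor $\tau$ in $O(n\log(1/\tau))$ iterations from a standard starting point. A variant also reduces the residuals, using $O(n)$ further solves at a tolerance of order $\mu^{1/2}$, only the last of which is continued to high accuracy. For any $\epsilon>\sigma$, we give linear programs on which worst-case errors force $2^{\Omega(n)}$ iterations under every step rule that stays in a wide neighbourhood and does not increase $\mu_k$.

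## 1. Introduction

Nearly all the work of a primal-dual interior point method goes into its Newton systems. When these are given to a Krylov method, we have to decide when to stop it. Rees [18] argued that one should control the error in a norm defined by the current iterate, and that an error of size $\epsilon\mu_k^{1/2}$ should suffice. His main result [18, Theorem 2.7] asserts linear convergence for linear programs under three hypotheses: this error bound, an exact complementarity equation, and an inner residual smaller than a fraction of the outer one.

A simple example shows how much the third hypothesis asks. Let the constraints be $Bx=g$ with $g\ne0$. Add $\iota x_k$ to the exact primal direction and subtract $\iota s_k$ from the exact direction for the dual slacks, where $\iota=\epsilon/\sqrt n$. The first two hypotheses hold, but the inner primal residual is $\iota Bx_k$, which is close to $\iota g$ near feasibility. The outer residual in [18] is $O(\mu_k)$. So the error bound can imply the third hypothesis only if $\epsilon=O(\mu_k)$, and the tolerance is then of order $\mu_k^{3/2}$.

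We therefore ask whether the tolerance $\epsilon\mu_k^{1/2}$ is enough by itself, and for which $\epsilon$. For problems that have a solution, our answers are as follows.

- In Theorem 2.4 we replace the residual test in the step rule by a lower bound on the new duality measure, and prove Q-linear convergence of $\mu_k$ with no condition on the residuals. It suffices that $\epsilon<\sigma\sqrt\gamma$, where $\sigma$ is the centering parameter and $\gamma\in(0,1)$ defines the neighbourhood. Every $\epsilon<\sigma$ is thus admissible for a suitable $\gamma$. From a standard starting point, a reduction by $\tau$ takes $O(n\log(1/\tau))$ iterations. The theorem needs only componentwise error bounds, allows small errors in the complementarity equation, and covers convex quadratic programs, which were left open in [18].
- The example shows that such errors can keep the residuals away from zero. Theorem 2.6 shows that, after a shift of the data and a short centering phase, one accurate solve in the whole run repairs this.
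- Theorem 3.2 shows that the threshold $\sigma$ is sharp. For $\epsilon>\sigma$, worst-case errors force exponentially many iterations on linear programs for which the bound above is polynomial. This holds for every step rule that stays in the neighbourhood and does not increase $\mu_k$.

The published polynomial bounds that we know for inexact long-step infeasible methods are $O(n^2\log(1/\tau))$. They either restrict the residuals or correct each direction so that it satisfies the feasibility equations. We compare with this work in Section 4.

## 2. Convergence without control of the residual

We first fix the notation and the algorithm. We then prove the convergence theorem and show how to recover feasibility.

### 2.1. Background

Consider the problem
$$\min\ f^Tx+\tfrac12x^TQx\quad\text{s.t.}\quad Bx=g,\quad x\ge0,\tag{2.1}$$
where $B\in\mathbb R^{m\times n}$ has full row rank and $Q$ is symmetric positive semidefinite. Linear programming is the case $Q=0$. The residual of a point $(x,y,s)$ is
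$$\rho=(\zeta,\xi),\qquad \zeta=B^Ty+s-Qx-f,\qquad \xi=Bx-g.$$
For pairs $u=(x,s)$ and $u'=(x',s')$ we write
$$q(u)=x^Ts,\qquad \mu(u)=q(u)/n,\qquad \langle u,u'\rangle=x^Ts'+s^Tx'.$$

We call $u$ *affine feasible* if $\rho=0$ for some $y$; no signs are imposed. Two such pairs satisfy $(x-x')^T(s-s')=(x-x')^TQ(x-x')\ge0$. Hence
$$\langle u,u'\rangle\le q(u)+q(u')\qquad\text{for affine feasible }u,u'.\tag{2.2}$$
A *solution* is an affine feasible pair $u^\circ\ge0$ with $q(u^\circ)=0$. We assume throughout that one exists.

Let $X=\operatorname{diag}(x)$ and $S=\operatorname{diag}(s)$, and let $\mathbf 1$ be the vector of ones. At the $k$th iterate, the exact Newton direction solves
$$\begin{bmatrix}-Q&B^T&I\\ B&0&0\\ S_k&0&X_k\end{bmatrix}
\begin{bmatrix}\Delta x_k^*\\ \Delta y_k^*\\ \Delta s_k^*\end{bmatrix}
=\begin{bmatrix}-\zeta_k\\ -\xi_k\\ \sigma_k\mu_k\mathbf 1-X_kS_k\mathbf 1\end{bmatrix}.\tag{2.3}$$
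The pair $u_k+\Delta u_k^*$ is affine feasible, whatever the residual of $u_k$.

The computed direction carries no star. Its errors are $e_k^x=\Delta x_k-\Delta x_k^*$, and likewise $e_k^y$ and $e_k^s$. Let $r_k$ be its residual in the first two block rows of (2.3). A step of length $\alpha_k$ gives
$$\rho_{k+1}=(1-\alpha_k)\rho_k+\alpha_kr_k.\tag{2.4}$$
With $\|z\|_M=(z^TMz)^{1/2}$, the three hypotheses of [18] read:

- **(R1)** the third block row of (2.3) holds exactly;
- **(R2)** $\|e_k^x\|_{X_k^{-1}S_k}\le\epsilon\mu_k^{1/2}$ and $\|e_k^y\|_{BS_k^{-1}X_kB^T}\le\epsilon\mu_k^{1/2}$;
- **(R3)** $\|r_k\|_2\le\epsilon\|\rho_k\|_2$, with $\epsilon<1$.

### 2.2. The algorithm and the error model

We use the wide neighbourhood
$$\mathcal N(\gamma)=\{u>0:\ x_is_i\ge\gamma\mu(u)\text{ for all }i\}.$$

> **Algorithm 1.** Long-step method without a residual test.
>
> Given $\gamma\in(0,1)$, $0<\theta<\sigma_{\min}\le\sigma_{\max}<\bar\theta<1$, and $(x_0,y_0,s_0)$ with $u_0\in\mathcal N(\gamma)$, repeat for $k=0,1,2,\dots$
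>
> 1. Choose $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$ and solve (2.3) inexactly.
> 2. Let $\alpha_k$ be the largest $\alpha\in[0,1]$ for which $u_k+\alpha\Delta u_k\in\mathcal N(\gamma)$ and
> $$(1-\alpha+\alpha\theta)\mu_k\le\mu(u_k+\alpha\Delta u_k)\le(1-\alpha+\alpha\bar\theta)\mu_k.\tag{2.5}$$
> 3. Take a step of length $\alpha_k$ along the computed direction.

For $\bar\theta=0.99$, the right inequality in (2.5) is the Armijo condition of [18, 20]. The left one replaces the test $\|\rho_k\|/\mu_k\le\beta\|\rho_0\|/\mu_0$ used there. It has the form of [18, (2.17)], from which that test is deduced.

**Assumption A.** *There are constants $\eta,\kappa\ge0$ such that, componentwise and for all $k$,*
$$|e_k^x|\le\eta x_k,\qquad |e_k^s|\le\eta s_k,\qquad |S_ke_k^x+X_ke_k^s|\le\kappa X_kS_k\mathbf 1,$$
*and*
$$c_0:=\min\{\sigma_{\min}(1-\gamma)-2\gamma\kappa,\ \ \sigma_{\min}-\theta-\kappa,\ \ \bar\theta-\sigma_{\max}-\kappa\}>0.$$

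Under (R1) we have $e^s=-X^{-1}Se^x$. The first half of (R2) then gives $|e_i^x|/x_i=|e_i^s|/s_i\le\epsilon(\mu/x_is_i)^{1/2}$. Thus
$$\text{(R1) and (R2) imply Assumption A with }\eta=\epsilon/\sqrt\gamma,\ \kappa=0.\tag{2.6}$$
Without (R1), one can take $\kappa=2\eta$ when $\eta$ is small enough. Assumption A places no condition on $e_k^y$ or $r_k$.

### 2.3. The proof of convergence

The classical bound on the Newton direction [20, Lemma 6.5] uses the fact that $\rho_k$ is a multiple of $\rho_0$. By (2.4), this fails after an inexact step. The proof of [18, Lemma 2.5] invokes the bound without addressing this point, so we use neither result. We work instead with the quantities
$$h_k=\langle u^\circ,u_k\rangle\ge0,\qquad H_k=\frac{h_k}{\mu_k},\qquad
D_k=\frac{\|\Delta x_k^*\|^2_{X_k^{-1}S_k}+\|\Delta s_k^*\|^2_{S_k^{-1}X_k}}{\mu_k},$$
where $u^\circ$ is any fixed solution.

The two standard kinds of starting point have $H_0\le n$. For a feasible start this follows from (2.2). For $x_0=s_0=\lambda\mathbf 1$ with $\lambda\ge\|u^\circ\|_\infty$, it holds because $u^\circ$ has at most $n$ nonzero entries.

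Inside proofs we often drop the index $k$. The first lemma extends a calculation of Permenter [17, Lemma 2.2] to uncentred iterates and inexact directions.

**Lemma 2.1.** *Let $v\ge0$ be affine feasible. Then*
$$\langle v,u_k+\Delta u_k^*\rangle\le q(v)+\mu_k\left(\frac n\gamma-\frac{D_k}2\right).\tag{2.7}$$
*Under Assumption A,*
$$\langle v,u_{k+1}\rangle\le(1-\alpha_k+\alpha_k\eta)\langle v,u_k\rangle+\alpha_kq(v)+\alpha_k\mu_k\left(\frac n\gamma-\frac{D_k}2\right).\tag{2.8}$$

*Proof.* Divide the $i$th equation in the third block row of (2.3) by $(x_is_i)^{1/2}$, square, and sum. This gives
$$\mu D+2q(\Delta u^*)=\sum_i\frac{(\sigma\mu-x_is_i)^2}{x_is_i}.\tag{2.9}$$
The same row gives $q(u+\Delta u^*)=\sigma n\mu+q(\Delta u^*)$. Therefore
$$q(u+\Delta u^*)=\frac12\sum_i\left(x_is_i+\frac{\sigma^2\mu^2}{x_is_i}\right)-\frac{\mu D}2\le\frac{n\mu}\gamma-\frac{\mu D}2,$$
and (2.7) follows from (2.2). For (2.8), write
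$$u_{k+1}=(1-\alpha)u+\alpha(u+\Delta u^*)+\alpha(e^x,e^s).$$
Since $v\ge0$, we have $\langle v,(e^x,e^s)\rangle\le\eta\langle v,u\rangle$. □

The error enters (2.8) only through the rate at which the past is forgotten. The next two lemmas connect $H_k$ with the step length.

**Lemma 2.2.** *For every $k$ we have $D_k\le4(n+H_k^2)/\gamma$.*

*Proof.* Since $x_is_i\ge\gamma\mu$, we have $|\Delta u^*|\le(D/\gamma)^{1/2}u$ componentwise. So for $v=u^\circ$, the left side of (2.7) is at least $-(D/\gamma)^{1/2}h$. Hence
$$\frac D2\le\frac n\gamma+H\left(\frac D\gamma\right)^{1/2}\le\frac n\gamma+\frac{H^2}\gamma+\frac D4.\qquad\square$$

**Lemma 2.3.** *Under Assumption A, we have $\alpha_k>0$ and*
$$\frac1{\alpha_k}\le\frac2{c_0}\left(D_k+(1+2\eta^2)n\right).$$

*Proof.* Let $M=\max_i|\Delta x_i\Delta s_i|/\mu$. The squared scaled norm of the error is at most $2\eta^2n\mu$, so the arithmetic-geometric mean inequality gives $M\le D+2\eta^2n$.

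Take $0\le\alpha\le\min\{1/2,\,c_0/(2M)\}$, and denote the trial point by $u(\alpha)$. Since $\kappa<1$, we have $1-\alpha-\alpha\kappa>0$. Expanding the products gives
$$x_i(\alpha)s_i(\alpha)\ge\left[(1-\alpha-\alpha\kappa)\gamma+\alpha\sigma-\alpha^2M\right]\mu,$$
$$\left|\mu(u(\alpha))-(1-\alpha+\alpha\sigma)\mu\right|\le(\alpha\kappa+\alpha^2M)\mu.$$
The second inequality and the definition of $c_0$ imply (2.5). The two together give
$$x_i(\alpha)s_i(\alpha)-\gamma\mu(u(\alpha))\ge\alpha\mu\left[\sigma(1-\gamma)-2\gamma\kappa-2\alpha M\right]\ge0.$$
The products stay positive on this whole interval, so $u(\alpha)>0$ by continuity. Thus $1/\alpha_k\le\max\{2,2M/c_0\}\le2(1+M)/c_0$. □

We can now prove the convergence theorem.

**Theorem 2.4.** *Let (2.1) have a solution, and run Algorithm 1 under Assumption A.*

*(a) Suppose that $\eta<\theta$. Then, for all $k$,*
$$h_k\le\bar H\mu_k,\qquad\bar H:=\max\left\{H_0,\frac n{\gamma(\theta-\eta)}\right\},$$
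*and $\mu_k\to0$ Q-linearly. For $\tau\in(0,1)$, the first index $K$ with $\mu_K\le\tau\mu_0$ satisfies*
$$K\le\frac{4H_0}{c_0}+\frac{10\,n}{c_0\gamma\theta(1-\bar\theta)}\ln\frac1{\theta\tau}.\tag{2.10}$$
*Moreover, $\rho_k\to0$ if and only if $r_k\to0$. The same equivalence holds for R-linear convergence.*

*(b) Suppose that $\eta$ is arbitrary and that (R3) holds. Then $\mu_k\to0$ Q-linearly and $\rho_k\to0$ R-linearly.*

*Proof.* (a) Suppose that $h_k\le\bar H\mu_k$. By (2.8) with $v=u^\circ$, and then by (2.5),
$$h_{k+1}\le\left[1-\alpha_k+\alpha_k\eta+\alpha_k(\theta-\eta)\right]\bar H\mu_k\le\bar H\mu_{k+1}.\tag{2.11}$$
So $H_k\le\bar H$ for all $k$. Lemmas 2.2 and 2.3 now give $\alpha_k\ge\bar\alpha$ for some $\bar\alpha>0$, and (2.5) gives Q-linear convergence. The statements about residuals follow from (2.4), which yields
$$\|\rho_{k+1}\|\le(1-\bar\alpha)\|\rho_k\|+\|r_k\|,\qquad\|r_k\|\le(\|\rho_{k+1}\|+\|\rho_k\|)/\bar\alpha.$$

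For (2.10) we keep the negative term in (2.8). Divide (2.8) by $\mu_{k+1}$, and use (2.5) and its consequence $\theta\mu_k\le\mu_{k+1}\le\mu_k$. We obtain
$$H_{k+1}\le H_k+\alpha_k\left(\frac n{\gamma\theta}-\frac{D_k}2\right).$$
With $T=\sum_{k<K}\alpha_k$, summation gives $\sum_{k<K}\alpha_kD_k\le2H_0+2nT/(\gamma\theta)$. Multiply the inequality of Lemma 2.3 by $\alpha_k$ and sum. Since $\eta<1$,
$$K\le\frac2{c_0}\sum_{k<K}\alpha_k(D_k+3n)\le\frac{4H_0}{c_0}+\frac{10nT}{c_0\gamma\theta}.$$
Finally, $\theta\tau\mu_0\le\mu_K\le\exp(-(1-\bar\theta)T)\mu_0$, which bounds $T$ and proves (2.10).

(b) By (2.4) and (R3), $\|\rho_{k+1}\|\le(1-(1-\epsilon)\alpha_k)\|\rho_k\|$. In view of this and (2.5), it is enough to show that $\inf_k\alpha_k>0$.

Suppose first that $\sum_k\alpha_k<\infty$. Then (2.8) shows that $h_k$ is bounded, and (2.5) shows that $\mu_k$ is bounded away from zero. Lemmas 2.2 and 2.3 then bound $\alpha_k$ away from zero, a contradiction. Hence $\sum_k\alpha_k=\infty$, and so $\mu_k\to0$ and $\rho_k\to0$.

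Now suppose that $\alpha_k\to0$ along a subsequence. Refine it so that each coordinate of $u_k$ either tends to zero or stays bounded away from zero. Let $J$ index the coordinates of the second kind. Since $\mu_k\to0$, the set $J$ never contains both $x_i$ and $s_i$. The cone
$$\{(B^Ty+s-Qx,\ Bx):\ y\in\mathbb R^m,\ (x,s)\ge0\text{ supported on }J\}$$
is finitely generated, and therefore closed. As $\rho_k\to0$, it contains $(f,g)$.

There is consequently a solution $u^\circ$ supported on $J$. Along the subsequence we have $u^\circ\le Cu_k$ for some $C$, and so $\langle u^\circ,u_k\rangle\le2Cn\mu_k$. Lemmas 2.2 and 2.3, applied with this solution, contradict $\alpha_k\to0$. □

By (2.6), part (b) gives the conclusions of [18, Theorem 2.7] for Algorithm 1 under the original hypotheses (R1)–(R3). Part (a) dispenses with (R3), as follows.

**Corollary 2.5.** *Fix $0\le\epsilon<\sigma<1$. Choose $\gamma\in(\epsilon^2/\sigma^2,1)$, $\theta\in(\epsilon/\sqrt\gamma,\sigma)$ and $\bar\theta\in(\sigma,1)$, and set $\sigma_k=\sigma$. If (2.1) has a solution and (R1) and (R2) hold, then Algorithm 1 reaches $\mu_k\le\tau\mu_0$ in $O(n\log(2/\tau)+H_0)$ iterations. The constant depends only on $\sigma,\gamma,\theta,\bar\theta$.*

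The bound $h_k\le\bar H\mu_k$ is informative even when the residuals do not vanish. If $x_i^\circ>0$, it gives $(s_k)_i\le\bar H\mu_k/x_i^\circ$ and $(x_k)_i\ge\gamma x_i^\circ/\bar H$, and symmetrically if $s_i^\circ>0$. For a linear program, taking $u^\circ$ strictly complementary shows that the iterates identify the optimal partition.

### 2.4. Recovering feasibility with one accurate solve

In the example of Section 1, (2.4) gives $\xi_k\to\iota g/(1-\iota)\ne0$. So (R1) and (R2) with a fixed $\epsilon$ cannot force feasibility. (This does not agree with the tolerance [18, (2.26)], whose derivation uses a factor $\|\rho_k\|$ that is missing from its statement.) We now show that one accurate solve is enough.

Given $\tau\in(0,1)$, the *shifted problem* is (2.1) with $f+\tau\zeta_0$ and $g+\tau\xi_0$ in place of $f$ and $g$. Its affine feasible points are those whose original residual is $\tau\rho_0$. Step 3 below is an inexact form of the damped log-domain Newton method of [17].

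> **Algorithm 2.** All Newton systems refer to the shifted problem.
>
> 1. Run Algorithm 1 from $(x_0,y_0,s_0)$ until $\bar\mu:=\mu_K\le\tau\mu_0$.
> 2. Multiply both $x_i$ and $s_i$ by $(\bar\mu/x_is_i)^{1/2}$, for each $i$.
> 3. Solve (2.3) with centering parameter $1$, subject to (R1) and $\|e^x\|_{X^{-1}S}\le\bar\mu^{1/2}/5$. Put $d=X^{-1}\Delta x$. If $\|d\|_2>3/5$, set $t=1/(50\|d\|_2^2)$, replace $x_i$ by $x_i\exp(td_i)$ and $s_i$ by $s_i\exp(-td_i)$, and repeat this step.
> 4. Continue the last solve, keeping (R1) and the error bound, until its residual $r$ is as small as desired. Return the point reached by a full step.

**Theorem 2.6.** *Let (2.1) have a solution, and let the solves in Step 1 satisfy Assumption A with $\eta<\theta$. Then Algorithm 2 uses $O(n\log(2/\tau)+H_0)$ solves, of which $O(n+H_0)$ are in Step 3. Here $H_0$ refers to the original problem, and the constants depend only on $\eta$, $\kappa$ and the parameters of Algorithm 1. The output satisfies*
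$$x,s\ge0,\qquad x^Ts\le\tau\,x_0^Ts_0,\qquad\rho=\tau\rho_0+r.$$

*Proof.* The pair $\bar u=\tau u_0+(1-\tau)u^\circ$ is positive and affine feasible for the shifted problem, and $q(\bar u)\le\tau\mu_0(n+H_0)$. A strictly primal-dual feasible convex quadratic program has a solution, and for each $\bar\mu>0$ it has an affine feasible pair $u^c>0$ with $x_i^cs_i^c=\bar\mu$ for all $i$ [14].

If $v\ge0$ is affine feasible for the shifted problem, then (2.2) gives
$$\tau\langle v,u_0\rangle\le\langle v,\bar u\rangle\le q(v)+\tau\mu_0(n+H_0).\tag{2.12}$$
Taking $v$ to be a solution of the shifted problem shows that its value of $H_0$ is at most $n+H_0$. Theorem 2.4(a) therefore bounds the length of Step 1.

Next take $v=u^c$. By (2.12), $\langle u^c,u_0\rangle\le(2n+H_0)\mu_0$. Since $q(u^c)\le n\mu_k$ for $k\le K$, the induction (2.11) applies with $2n/\gamma$ in place of $n/\gamma$. Step 2 enlarges no coordinate by more than $\gamma^{-1/2}$. So the function $F=\langle u^c,u\rangle/\bar\mu-2n$ satisfies
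$$F\le\gamma^{-1/2}\max\left\{2n+H_0,\frac{2n}{\gamma(\theta-\eta)}\right\}\tag{2.13}$$
on entry to Step 3.

Throughout Step 3 we have $x_is_i=\bar\mu$. Put
$$\lambda_i=x_i/x_i^c,\qquad F_i=\lambda_i+\lambda_i^{-1}-2\ge0,\qquad w_i=\lambda_i-\lambda_i^{-1}.$$
Then $F=\sum_iF_i$ and $w_i^2=F_i^2+4F_i$. Hence
$$\|w\|_2\le F+2\sqrt F\le\tfrac72F+\tfrac25.$$

Let $d^*=X^{-1}\Delta x^*$, so that $\|d-d^*\|_2\le1/5$. The exact Newton point is $(X(\mathbf 1+d^*),S(\mathbf 1-d^*))$. Applying (2.2) to this point and $u^c$ gives $w^Td^*\le-F-\|d^*\|_2^2$.

Suppose that $\|d\|_2>3/5$. Then $\|d^*\|_2\ge\frac23\|d\|_2$ and $\frac2{25}\le\frac29\|d\|_2^2$, so
$$w^Td\le-F-\|d^*\|_2^2+\tfrac7{10}F+\tfrac2{25}\le-\tfrac3{10}F-\tfrac29\|d\|_2^2.$$
Also $t\le1/18$ and $|td_i|\le1$. Using $\exp(z)\le1+z+z^2$ for $|z|\le1$, the new value of $F$ is at most
$$F+t\,w^Td+t^2(F+2)\|d\|_2^2\le F-tF\left(\tfrac3{10}-\tfrac1{50}\right)-\tfrac1{50}\left(\tfrac29-2t\right)\le F-\tfrac1{450}.$$
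Since $F\ge0$, (2.13) bounds the number of repetitions by $O(n+H_0)$.

In Step 4 we have $\|d^*\|_2\le4/5$, so the final direction has $\|d\|_2\le1$. The output $(X(\mathbf 1+d),S(\mathbf 1-d))$ is therefore nonnegative, and its gap is $\bar\mu(n-\|d\|_2^2)\le\tau n\mu_0$. Its residual is $r$ for the shifted problem, and so $\tau\rho_0+r$ for the original one. □

## 3. Tolerances above the centering parameter

In (2.11), the duality measure falls no faster than past errors are forgotten. If $\epsilon>\sigma$, errors can reverse this order. We use them to maintain a false cost on one variable while $\mu_k$ becomes very small. Once the errors stop, the method has to remove that cost by following an exponentially long parametric path.

### 3.1. A family of linear programs

Let $\ell\ge4$ and $n=4\ell+2$. In this section, subscripts on variables denote coordinates unless they are $k$ or $N$. Write $x=(x_1,x_R)$, where $x_R$ consists of $z_0$ and $z_j,z_j',a_j,b_j$ for $1\le j\le\ell$. Let $P$ be the set of $x_R\ge0$ with
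$$z_j'=z_j,\qquad a_j=2z_{j-1}-z_j,\qquad b_j=2-2z_{j-1}-z_j\qquad(1\le j\le\ell),$$
and put $c^Tx_R=z_0-\sum_{j=1}^\ell4^{-j}z_j$. This is the sawtooth approximation of the square function [21], in the polyhedral form of [3]. We prove the property that we need.

**Lemma 3.1.** *On $P$ we have $z_0^2\le c^Tx_R\le1$. For each $z_0\in[0,1]$, some point of $P$ with this value of $z_0$ has $c^Tx_R\le z_0^2+4^{-\ell-1}$.*

*Proof.* Let $\Lambda(z)=\min\{2z,2-2z\}$ and $\psi(z)=z-z^2$. On $P$, every $z_j$ lies in $[0,1]$, which gives the upper bound, and $z_j\le\Lambda(z_{j-1})$. We have $4\psi(z)=\Lambda(z)+\psi(\Lambda(z))$, and $z+\psi(z)$ increases on $[0,1]$. Hence $4\psi(z_{j-1})\ge z_j+\psi(z_j)$. Telescoping gives
$$c^Tx_R\ge z_0^2+4^{-\ell}\psi(z_\ell),$$
with equality when $z_j=\Lambda(z_{j-1})$ for all $j$. Finally, $0\le\psi\le1/4$ on $[0,1]$. □

With $\delta=n^{-n^2}$, our linear program is
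$$\min\ \delta c^Tx_R\quad\text{s.t.}\quad x_1+z_0=\tfrac12,\quad x_1\ge0,\quad x_R\in P.\tag{3.1}$$
Its encoding length is polynomial in $n$. By Lemma 3.1 the optimal value is zero, and it is attained only at $x_1^\circ=1/2$, $b_j^\circ=2$, with all other entries zero. Any dual solution has $s_1^\circ=0$. It follows that
$$(s^\circ)^Tx=f^Tx\qquad\text{whenever }x_R\in P,\tag{3.2}$$
because this holds when $Bx=g$ and neither side depends on $x_1$.

Let $B_R$ denote the columns of $B$ belonging to $x_R$. Its null space $V$ consists of the directions parallel to $P$ that leave $z_0$ fixed. We start from
$$x_1=n^{-3},\qquad s_1=(1+\delta)n^3,\qquad x_R=\tfrac12\mathbf 1,\qquad s_R=2\cdot\mathbf 1+\delta c.\tag{3.3}$$
The equations of $P$ imply $\mathbf 1^Tx_R=z_0+2\ell$, so $\mathbf 1\perp V$. We can therefore choose the initial $y$ so that
$$x_R\in P,\qquad B_R^Ty+s_R=\delta c.\tag{3.4}$$
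All products $x_is_i$ at the start lie in $[1-\delta,1+\delta]$, and (3.2) gives $H_0=O(n^3)$.

### 3.2. The lower bound

**Theorem 3.2.** *Fix $\gamma\in(0,1)$ and $0<\sigma<\epsilon<1$, and let $\ell$ be sufficiently large. Consider any method for (3.1) that starts at (3.3), chooses $\sigma_k\in[0,\sigma]$, and takes steps $\alpha_k\in[0,1]$ along the computed directions, keeping $u_k\in\mathcal N(\gamma)$ and $\mu_{k+1}\le\mu_k$.*

*There are directions satisfying (R1) and (R2), and also $|e_k^x|\le\epsilon x_k$ and $|e_k^s|\le\epsilon s_k$, for which*
$$h_k\ge f^Tx_k\ge\delta/16\qquad\text{for all }k\le2^{\ell-4}.$$
*If the method is Algorithm 1, with fixed parameters and $\sigma_{\max}\le\sigma$, then also $\mu_k>\delta^4\mu_0$ for these $k$.*

By contrast, under the hypotheses of Theorem 2.4(a), Algorithm 1 achieves $h_k<\delta/16$ and $\mu_k\le\delta^4\mu_0$ from the same start in $O(n^3\log n)$ iterations.

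*Proof.* We take $n$ large in terms of the fixed parameters, and mark the next iterate by $+$.

Only $\Delta x_1$ and $\Delta s_1$ will be inexact. So (3.4) holds at every iterate, and $\Delta s_R^*\perp V$. By (3.4), every $\tilde x_R\in P$ with the same $z_0$ as $x_R$ satisfies
$$s_R^T(\tilde x_R-x_R)=\delta c^T(\tilde x_R-x_R).\tag{3.5}$$

The first phase lasts until the first index $N$ at which $s_1<n^3\delta$; possibly $N=\infty$. Put $\omega=x_1s_1/\mu$ and $\nu=\frac12-x_1-z_0$. We shall maintain
$$x_1\le n^{-3},\qquad|\nu|\le x_1,\qquad\omega\ge1\tag{3.6}$$
for $k\le N$. These conditions hold at the start.

*The exact direction in the first phase.* By (3.6), $|z_0-\frac12|\le2n^{-3}$. The point $\tilde x_R\in P$ with this $z_0$ and $z_j=\frac12$ for $j\ge1$ has all entries at least $1/4$. Thus (3.5) gives
$$\|s_R\|_1\le4(n\mu+\delta).\tag{3.7}$$
For $k<N$, both $\mu$ and $\delta$ are at most $s_1/n^3$, and so $\|s_R\|_1\le8s_1/n^2$.

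Let $p$ have entries $-1,-2,2$ in the positions of $z_0,a_1,b_1$, and zeros elsewhere. Then $B(1,p)=0$ and $f^T(1,p)=-\delta$. Define
$$\beta=(\delta+p^Ts_R)/s_1,\qquad\pi=p^T\Delta s_R^*/s_1,$$
so that $|\beta|\le17/n^2$. The exact Newton point satisfies the dual equations, and multiplying these by $(1,p)$ gives $1+\Delta s_1^*/s_1=-\beta-\pi$. The third block row of (2.3) then yields
$$\Delta x_1^*/x_1=\sigma_k/\omega+\beta+\pi.\tag{3.8}$$

We next show that $\pi$ is small. Since $\Delta x_1^*+\Delta z_0^*=\nu$, the vector $\Delta x_R^*-(\Delta x_1^*-\nu)p$ lies in $V$. Therefore
$$q_R:=(\Delta x_R^*)^T\Delta s_R^*=x_1s_1\,\pi(\pi+\lambda),\qquad\lambda:=\sigma_k/\omega+\beta-\nu/x_1.$$
Here $|\lambda|\le2$, so $q_R\ge-x_1s_1\ge-n\mu$. The calculation behind (2.9), summed over $R$ only, gives
$$\sum_{i\in R}\frac{x_i}{s_i}(\Delta s_i^*)^2\le\frac{2n\mu}\gamma-2q_R\le\frac{4n\mu}\gamma.$$
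Hence $|\Delta s_R^*|\le(2\sqrt n/\gamma)s_R$. It follows that
$$|\pi|\le32\gamma^{-1}n^{-3/2},\qquad|q_R|=O(n^{-3/2})\,x_1s_1.\tag{3.9}$$

*The computed direction in the first phase.* We return
$$\Delta x_1=-x_1/n,\qquad\Delta s_1=(\sigma_k/\omega-1+1/n)s_1,$$
which satisfies (R1). By (3.8), $e_1^x=-\varepsilon x_1$ and $e_1^s=\varepsilon s_1$, where $\varepsilon=\sigma_k/\omega+1/n+\beta+\pi$. Since $1\le\omega\le n$,
$$|\varepsilon|\le\sqrt\omega\,|\varepsilon|=\mu^{-1/2}\|e^x\|_{X^{-1}S}\le\sigma+O(n^{-1/2})\le\epsilon.$$
As $e^y=0$, the direction meets all the stated error bounds.

We check that (3.6) is preserved for any $\alpha\in[0,1]$. We have $x_1^+=(1-\alpha/n)x_1$ and $\nu^+=(1-\alpha)\nu+\alpha\varepsilon x_1$. So $|\nu^+|\le(1-\alpha+\alpha\epsilon)x_1\le x_1^+$. By (3.9),
$$\Delta x_1\Delta s_1\ge\frac{1-\sigma}{2n}x_1s_1\ge|q_R|,$$
and hence
$$x_1^+s_1^+-\mu^+=(1-\alpha)(x_1s_1-\mu)+\alpha^2\left(\Delta x_1\Delta s_1-\frac{\Delta x_1\Delta s_1+q_R}n\right)\ge0.$$
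This proves (3.6). In particular, $z_0\ge3/8$ for $k\le N$. We also record that
$$n^{-\alpha}\le1-\alpha+\frac\alpha n\le\frac{s_1^+}{s_1}\le\frac{x_1^+}{x_1}\le\exp(-\alpha/n),\tag{3.10}$$
where the first step is the weighted arithmetic-geometric mean inequality.

*The second phase.* Suppose that $N$ is finite, and let $T=\sum_{k<N}\alpha_k$. By (3.10) and the definition of $N$, we have $n^{-T}<\delta$, that is, $T>n^2$. So $x_1\le n^{-3}\exp(-n)$ at iterate $N$, and
$$\mu_N\le x_1s_1\le\delta\exp(-n).$$
From now on we return exact directions.

Consider the midpoint of a step. It is positive and satisfies (3.4). The function $\phi(t)=q(u+t\Delta u)$ is quadratic with $\phi'(0)\le0$, so
$$\phi(\alpha/2)=\tfrac34\phi(0)+\tfrac14\phi(\alpha)+\tfrac\alpha4\phi'(0)\le n\mu_N.$$
Apply (3.5) at the midpoint, with $\tilde x_R$ from the second statement of Lemma 3.1. Apply the first statement of that lemma at both endpoints. We obtain
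$$\frac{z_0^2+(z_0^+)^2}2\le c^T\frac{x_R+x_R^+}2\le\left(\frac{z_0+z_0^+}2\right)^2+4^{-\ell-1}+n\exp(-n).$$
The last two terms sum to at most $4^{-\ell}$, so $|z_0^+-z_0|\le2^{1-\ell}$.

Whether or not $N$ is finite, we conclude that $z_0\ge1/4$ for all $k\le2^{\ell-4}$. Lemma 3.1 and (3.2) give $h_k\ge f^Tx_k\ge\delta/16$.

*The duality measure in Algorithm 1.* For $k\le N$, (3.10) gives $s_1\ge n^2\delta$. Thus $s_1$ is at least $\delta/(2n)$ times its initial value. By (3.10) the same is true of $x_1$, and so
$$\mu_k\ge x_1s_1/n\ge\delta^2/(4n^3).$$
If $N$ is finite, then (3.2) and (3.7) give $h_N\le\delta+s_1/2+2\|s_R\|_1\le1$. Theorem 2.4(a), applied from iterate $N$ with $\eta=\kappa=0$, now shows that $H_k\le4n^3/\delta^2$ for $k\ge N$. For $N\le k\le2^{\ell-4}$ we therefore have $\mu_k\ge\delta^3/(64n^3)$. Both lower bounds exceed $\delta^4\mu_0$. □

### 3.3. Summary

Table 3.1 collects the results for a constant centering parameter $\sigma$.

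| Conditions on the solves | Outcome | Reference |
|---|---|---|
| (R1), (R2), $\epsilon<\sigma\sqrt\gamma$ | $\mu_k\le\tau\mu_0$ in $O(n\log(2/\tau)+H_0)$ iterations | Corollary 2.5 |
| The same, plus centering and one accurate solve | Gap and residual both reduced, with the same order of solves | Theorem 2.6 |
| (R1)–(R3), any $\epsilon<1$ | Linear convergence of $\mu_k$ and $\rho_k$ | Theorem 2.4(b) |
| (R1), (R2), $\epsilon>\sigma$ | $2^{\Omega(n)}$ iterations in the worst case | Theorem 3.2 |

*Table 3.1: Effect of the tolerance $\epsilon\mu_k^{1/2}$ on Algorithms 1 and 2. The first three rows cover solvable convex quadratic programs, with $\theta$ as in Corollary 2.5 in the first two. The last holds already for linear programs.*

## 4. Prior work

We group earlier analyses by their treatment of the feasibility equations. With exact solves, the long-step infeasible method goes back to Kojima, Megiddo and Mizuno [9], and its classical bound is $O(n^2\log(1/\tau))$ [20, 24]. Smaller bounds are known for other exact methods, such as predictor-corrector and self-dual schemes [12, 22].

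### 4.1. Approaches that leave a residual in the feasibility equations

Freund, Jarre and Mizuno [7], Mizuno and Jarre [13] and Korzak [10] allow such residuals, under bounds that tighten as the iteration converges. The norm in [13] depends on the constraint matrix. Zanetti and Gondzio [23] stop the inner solver according to the progress predicted for the outer iteration.

The closest work is that of Rees [18], from whom we take the norms and the tolerance in (R2). He also relates these norms to the quantities minimized by conjugate gradients and MINRES.

Errors in local norms have been analysed for short-step methods as well. Daitch and Spielman [6] use an energy-norm guarantee, and van den Brand et al. [4] keep the primal iterate only approximately feasible. The idea of tolerating infeasibility and removing it at the end is present in that line of work. Those methods take short steps near the central path, whereas Theorem 2.4 allows long steps from any point of $\mathcal N(\gamma)$, with any initial residual.

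### 4.2. Approaches that keep the feasibility equations exact

A second approach moves the whole error into the complementarity equation, so that $\rho_k$ remains a multiple of $\rho_0$. Monteiro and O'Neal [15] and Al-Jeiroudi and Gondzio [1] do this with a basis of $B$. Lu, Monteiro and O'Neal [11] treat convex quadratic programs, and Chowdhury et al. [5] use a correction built from a random sketch. The resulting bounds for infeasible long-step methods are $O(n^2\log(1/\tau))$.

Gondzio [8] analyses feasible methods, and Schork and Gondzio [19] analyse potential reduction, again with exact feasibility equations. Our analysis needs no such correction.

### 4.3. Sources of the techniques

The function $F$ in Theorem 2.6 is Permenter's divergence, and the inequality $w^Td^*\le-F-\|d^*\|_2^2$ is from [17, Lemma 2.2]. Exponentially long parametric paths were found by Murty [16]. Bounding an iteration count by the number of segments needed to follow a curve is the strategy of Allamigeon et al. [2]. What Theorem 3.2 adds is that errors just above the threshold can steer the method onto such a path, on a problem that it would otherwise solve in polynomially many steps.

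## 5. Conclusion

For solvable linear and convex quadratic programs, a tolerance $\epsilon\mu_k^{1/2}$ in the natural norm is enough to drive the duality measure to zero at a polynomial rate, provided that $\epsilon<\sigma$ and the neighbourhood and step rule are chosen as in Corollary 2.5. Algorithm 2 also reduces the residuals, with one accurate solve. For $\epsilon>\sigma$, no step rule in the class of Theorem 3.2 has a polynomial worst-case bound.

We have not settled the case $\epsilon=\sigma$, or the range $\sigma\sqrt\gamma\le\epsilon<\sigma$ when $\gamma$ is prescribed and (R3) is absent. Our lower bound also uses the worst errors that the tolerance permits. Whether a particular Krylov method can produce them remains open.
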